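# The Randomized Complexity of Hessian-Free Convex Minimization with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex functions with a globally $2H$-Lipschitz Hessian. A minimizer lies within distance $D$ of the starting point, and the Hessian norm at that minimizer is at most $L_\star$. Given these constants, a randomized method reaches accuracy $\varepsilon$ with
$$
\widetilde O\left(\Bigl(\frac{L_\star D^2}{\varepsilon}\Bigr)^{1/2}+\Bigl(\frac{L_\star HD^5}{\varepsilon^2}\Bigr)^{2/9}+\Bigl(\frac{HD^3}{\varepsilon}\Bigr)^{10/27}\right)
$$
values, gradients, and Hessian–vector products. The notation hides one logarithm, which involves the dimension. In polynomially large dimension, we prove that all three terms are necessary for every randomized algorithm, with exact oracle answers and no span restriction. In particular, the optimal rate for $L_\star=0$ is $k^{-27/10}$ up to logarithms.

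In the same sense, we determine the cost of reaching the strongly convex neighborhood of a nondegenerate minimizer. It is $\sqrt{\kappa_\star\Sigma}+\kappa_\star^{2/9}\Sigma^{2/3}+\Sigma^{20/27}$, where $\mu_\star$ bounds the Hessian at the minimizer from below, $\kappa_\star=L_\star/\mu_\star$, and $\Sigma=HD/\mu_\star$ exceeds a universal constant.

## 1 Introduction

A Hessian-free method evaluates the objective, its gradient, and Hessian–vector products (HVPs). We ask how many such evaluations are needed to minimize a convex function with a Lipschitz Hessian.

### 1.1 Motivation

Tupitsa's CaCuSESOP [1] uses a bounded number of HVPs per iteration and has error $O((L_0D_0^2+HD_0^3)/k^2)$. Here $D_0$ is the radius of the initial sublevel set, and $L_0$ bounds the Hessian on that set. After a finite entry time, its rate is governed by the Hessian at a nondegenerate minimizer. The same paper proves that the exponent two is optimal for linear-span methods.

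The hard function in that proof is quadratic wherever the method can query it. It therefore explains only the cost of curvature that is still present at the solution. It does not say whether $HD_0^3/k^2$ is the right price for the variation of the Hessian, or how long the entry phase must last. It also excludes random probe directions.

We answer these questions by bounding the Hessian norm at one minimizer only, and by allowing arbitrary randomized algorithms.

### 1.2 Related work

Table 1 lists the closest bounds. The quantity $\mathcal K(\varepsilon)$ is the three-term sum in the abstract.

**Table 1.** Oracle calls for accuracy $\varepsilon$. Lower bounds assume large dimension.

| Result | Methods | Calls |
|---|---|---|
| CaCuSESOP [1] | deterministic, HVPs | $O(\sqrt{(L_0D_0^2+HD_0^3)/\varepsilon})$ |
| Krylov bound [1] | linear span, HVPs | $\Omega(\sqrt{L_0D_0^2/\varepsilon})$ |
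| Quadratics [14, 15] | randomized, HVPs | $\widetilde\Omega(\sqrt{L_\star D^2/\varepsilon})$ |
| Second order [3–6] | full Hessians | $\widetilde\Theta((HD^3/\varepsilon)^{2/7})$ |
| Theorems 3.2 and 4.1 | randomized, HVPs | $\widetilde\Theta(\mathcal K(\varepsilon))$ |

**Curvature near the solution.** Glocal smoothness [7] assumes a small Hessian on a whole sublevel set. Generalized smoothness and flatness conditions [8, 9] bound derivatives by the objective gap at every point. Our assumptions allow the Hessian to be much larger than $L_\star$ at points whose value is almost optimal.

**Algorithmic ingredients.** Our outer loop contracts the objective toward the current point, as in Doikov and Nesterov [10]. The inner step uses the momentum damping of Carmon et al. [4]. Evaluating a gradient after a move in a sharp direction is the idea of sharpness-aware minimization [11]. We use that gradient as a cut in the relaxation method [12], and we find the direction by the randomized power method [13].

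**Randomized lower bounds.** Many such bounds use functions that are locally constant in undiscovered directions; see [6]. Quadratics need other tools [14, 15]. We build on the observation of Braverman, Hazan, Simchowitz, and Woodworth [15] that matrix–vector queries to a Wishart matrix leave a Wishart Schur complement. Our oracle solves a linear system that depends on the whole hidden matrix, so an additional conditioning argument is needed. Randomized lower bounds for nonconvex problems with Lipschitz Hessians appear in [16].

### 1.3 Contributions and organization

- **A lower bound for all randomized methods.** When $\mathcal K(\varepsilon)$ is large and $d\ge\mathcal K(\varepsilon)^{32}$, every method needs $\Omega(\mathcal K(\varepsilon))$ calls (Theorem 4.1). Thus, in high dimension, Hessian-free methods cannot match the $k^{-3}$ rate of accelerated cubic Newton [2], even if the Hessian vanishes at the minimizer.

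- **A matching method.** Theorem 3.2 attains this bound up to one logarithm, storing a constant number of vectors. Up to logarithms, the optimal error after $k$ calls in high dimension is
$$
\frac{L_\star D^2}{k^2}+\frac{\sqrt{L_\star HD^5}}{k^{9/4}}+\frac{HD^3}{k^{27/10}}.
$$
The middle term dominates when $k^{-9/10}\le L_\star/(HD)\le k^{-1/2}$.

- **The optimal entry cost.** The entry bound in [1] has order at least $\sqrt{\kappa_\star}\,\Sigma+\Sigma^{3/2}$. Corollary 3.3 gives $\sqrt{\kappa_\star\Sigma}+\kappa_\star^{2/9}\Sigma^{2/3}+\Sigma^{20/27}$, times a logarithm. Theorem 4.1 shows that this sum is necessary for large $\Sigma$ and large dimension.

Unlike CaCuSESOP, our method is supplied with the problem constants, and it uses Hessian Lipschitz continuity outside the initial sublevel set.

Section 2 defines the method, and Section 3 proves the upper bounds. Section 4 states the lower bound, which is proved in Appendix A.

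## 2 The method and its one-step guarantees

### 2.1 Notation and main assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_Q$ for the orthogonal projector onto $Q$. The letters $c,C$ denote positive universal constants. The starting point is $x^0$.

**Assumption 2.1 (Convexity and Hessian Lipschitz continuity).** The function $f:\mathbb R^d\to\mathbb R$ is convex and $C^2$. For some $H>0$ and all $x,y$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le2H\|x-y\|.$$

**Assumption 2.2 (Curvature at one minimizer).** Some minimizer $x^\star$ satisfies $\|x^0-x^\star\|\le D$ and $\|\nabla^2f(x^\star)\|\le L_\star$, where $L_\star\ge0$.

Write $f_\star=f(x^\star)$. Taylor's formula gives
$$
\bigl|f(x+s)-f(x)-\nabla f(x)^Ts-\tfrac12s^T\nabla^2f(x)s\bigr|\le\tfrac H3\|s\|^3. \tag{1}
$$
An *oracle call* takes any pair $(x,v)$ and returns $f(x)$, $\nabla f(x)$, and $\nabla^2f(x)v$ exactly. An algorithm chooses its queries and output measurably from earlier answers and a random seed. Set
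$$
\mathcal K(\varepsilon)=\alpha^{1/2}+(\alpha\beta)^{2/9}+\beta^{10/27},\qquad \alpha=\frac{L_\star D^2}{\varepsilon},\quad\beta=\frac{HD^3}{\varepsilon}. \tag{2}
$$

A *probe* at $w$ returns the normalization $v$ of $[\nabla^2f(w)]^t\xi$, where $\xi$ is a fresh standard Gaussian vector. If this product vanishes, it returns any unit vector. The probe *succeeds* if
$$v^T\nabla^2f(w)v\ge\tfrac12\|\nabla^2f(w)\|.$$
Let $\xi_1$ be the component of $\xi$ along a top eigenvector. Eigenvalues below three quarters of the largest carry squared mass at most $(3/4)^{2t}\|\xi\|^2/\xi_1^2$ in $v$. The probe succeeds if this mass is at most $1/3$. Hence $t=O(\log(2d/\delta))$ HVPs give success probability $1-\delta$.

### 2.2 Two changes to the accelerated gradient method

**1. Screen the auxiliary points.** An accelerated method evaluates gradients at averages of auxiliary points. We probe each auxiliary point. If its curvature or value is large, a nearby gradient provides a cut. Otherwise convexity transfers a curvature bound to the averages.

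**2. Aim at a nearer target.** Given the current point $y$, the analysis compares with
$$
\tilde x=(1-\tau)y+\tau x^\star,\qquad G=(1-\tau)f(y)+\tau f_\star-f(\tilde x)\ge0. \tag{3}
$$
A small $\tau$ reduces the number of cuts but increases the curvature that must be tolerated. When the convexity gap $G$ is large, some cuts may point away from $\tilde x$. We enlarge the screening radius after each cut, at a rate that lets $G$ itself pay for these errors.

### 2.3 The screened accelerated method

An epoch halves a known gap bound $E\le L_\star D^2+HD^3$. Define
$$
L=L_\star+(H^2E)^{1/3},\quad K_1=\sqrt{LD^2/E},\quad K_2=(HD/L)^2,\quad\tau=\min\{1,(K_1/K_2)^{2/9}\},
$$
$$
\rho_0=\frac L{H\tau},\qquad\bar A=\frac{2\tau^2D^2}E,\qquad\sigma=\frac2{H\tau^4\bar A}=\frac{\rho_0}{\tau^5K_1^2},\qquad J=\lceil3/\tau\rceil.
$$
The bound on $E$ and the inequality $H^2E\le L^3$ give
$$
K_1\ge1,\qquad K_2\le K_1^2,\qquad1/\tau\le K_1^{2/9},\qquad\sigma\le\rho_0,\qquad E\le H\rho_0^3. \tag{4}
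$$

**Algorithm 1 (One epoch).** The input is a point $y$ with $f(y)-f_\star\le E$. Set $w\gets(1-\tau)y+\tau x^0$. Run the following *phase* $J$ times, and return $y$.

1. Set $A\gets0$, $u\gets w$, and $\rho\gets\rho_0$.
2. While $A<\bar A$, probe at $w$ to get $v$. Let $p$ be whichever of $w\pm\rho v$ has the larger value.
   - **Cut.** If $f(p)>f(y)+12H\rho^3$, set $w\gets w-\rho\nabla f(p)/\|\nabla f(p)\|$ and then $\rho\gets\rho+\sigma$.
   - **Gradient step.** Otherwise call $w$ *accepted*. Let $a>0$ solve $200H\rho a^2=A+a$, and put
   $$x=\frac{Au+aw}{A+a},\qquad g=\nabla f(x),\qquad b=\min\Bigl\{a,\frac\rho{\|g\|},\bar A-A\Bigr\}.$$
   Update, in order, $w\gets w-bg$, $\;u\gets(Au+bw)/(A+b)$, and $A\gets A+b$.
3. Let $y^+$ be whichever of $y,u$ has the smaller value. Set $w\gets w+(1-\tau)(y^+-y)$ and $y\gets y^+$.

A gradient step is *clipped* if $b\|g\|=\rho$, and *full* if $b=a$.

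### 2.4 The one-step guarantees

Fix a phase and define $\tilde x,G$ by (3). Note that $f(\tilde x)\le f(y)\le f_\star+E$. We track the potential
$$\Phi=A\bigl(f(u)-f(\tilde x)\bigr)+\tfrac12\|w-\tilde x\|^2.$$
The first lemma bounds the combined effect of the cuts.

**Lemma 2.3 (Cuts).** The first $N$ cuts of a phase change $\Phi$ by a total of at most $\bar AG-N\rho_0^2/2$.

*Proof.* Let $\|s\|=\tau^2\rho$. Convexity and (1) at $x^\star$ give
$$
f(\tilde x\pm s)\le(1-\tau)f(y)+\tau f(x^\star\pm s/\tau)\le f(\tilde x)+G+\tfrac12L_\star\tau^3\rho^2+\tfrac13H\tau^4\rho^3.
$$
By (1) at $\tilde x$,
$$
|\nabla f(\tilde x)^Ts|+\tfrac12s^T\nabla^2f(\tilde x)s\le G+\tfrac12L_\star\tau^3\rho^2+\tfrac23H\tau^4\rho^3.
$$
Scaling $s$ by a factor at most $2/\tau^2$ multiplies the left side by at most $4/\tau^4$. Use (1) again, together with $L_\star/\tau\le H\rho$, to obtain
$$
f(\tilde x+s)\le f(y)+4G/\tau^4+8H\rho^3\qquad(\|s\|\le2\rho). \tag{5}
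$$

Put $\bar\rho=(G/(H\tau^4))^{1/3}$. At a cut, $f(p)>f(\tilde x)$. Hence $h=\nabla f(p)/\|\nabla f(p)\|$ is defined and $h^T(p-\tilde x)>0$. Thus $h^T(w-\tilde x)\ge-\rho$.

If $\rho\ge\bar\rho$, then (5) gives $f(p)>f(\tilde x+2\rho h)$, and so $h^T(w-\tilde x)\ge\rho$. The change in $\Phi$ is therefore
$$
-\rho h^T(w-\tilde x)+\tfrac12\rho^2\le-\tfrac12\rho^2+2\bar\rho^2\,\mathbf 1\{\rho<\bar\rho\}.
$$
The $i$th cut has $\rho\ge i\sigma$, so at most $\bar\rho/\sigma$ cuts have $\rho<\bar\rho$. Their extra terms sum to at most $2\bar\rho^3/\sigma=\bar AG$. ∎

The next lemma transfers the screening test to the points used by the gradient steps.

**Lemma 2.4 (Curvature of averages).** Suppose the probes succeed. Let $\mathcal W$ be the closed $\rho$-neighborhood of the convex hull of the points accepted so far in the phase. Then $\|\nabla^2f\|\le86H\rho$ on $\mathcal W$.

*Proof.* Suppose $w^i$ was accepted with radius $\rho_i\le\rho$. Average (1) over the two tested points and use $E\le H\rho_i^3$:
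$$f(w^i)-f_\star+\tfrac14\rho_i^2\|\nabla^2f(w^i)\|\le(13+\tfrac13)H\rho_i^3.$$
Thus $f(w^i)-f_\star\le14H\rho^3$ and $\|\nabla^2f(w^i)\|\le54H\rho$.

Fix $s$ with $\|s\|=\rho$. The convex function $z\mapsto\frac12(f(z+s)+f(z-s))$ is at most $f_\star+(41+\frac13)H\rho^3$ at every $w^i$, and hence on their convex hull. It is also at least $f_\star+\frac12s^T\nabla^2f(z)s-\frac13H\rho^3$. This gives $\|\nabla^2f\|\le84H\rho$ on the hull. Assumption 2.1 gives the bound on $\mathcal W$. ∎

This curvature bound is enough for the damped accelerated step.

**Lemma 2.5 (Gradient steps).** If the probes succeed, each gradient step decreases $\Phi$ by at least $b^2\|g\|^2/4$.

*Proof.* Mark updated values by $+$. Both $w$ and $w^+$ lie in the convex set $\mathcal W$, which only grows during a phase. By induction $u\in\mathcal W$ whenever $A>0$. Hence $\mathcal W$ contains $x$ and
$$x'=\frac{Au+aw^+}{A+a}=x-\frac{ab}{A+a}\,g.$$
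Lemma 2.4, the choice of $a$, and $b\le a$ give the first inequality below. Convexity gives the second:
$$
(A+a)f(x')+\tfrac34ab\|g\|^2\le(A+a)f(x)\le Af(u)+af(\tilde x)+ag^T(w-\tilde x).
$$
Since $A^+u^+=(1-b/a)Au+(b/a)(A+a)x'$, convexity yields
$$A^+f(u^+)\le Af(u)+bf(\tilde x)+bg^T(w-\tilde x)-\tfrac34b^2\|g\|^2.$$
Add the identity $\frac12\|w^+-\tilde x\|^2=\frac12\|w-\tilde x\|^2-bg^T(w-\tilde x)+\frac12b^2\|g\|^2$. ∎

## 3 Global convergence and the entry cost

### 3.1 Progress over one epoch

We now sum the one-step bounds. The convexity gap cancels, and the remaining terms telescope over the phases.

**Lemma 3.1 (One epoch).** If all probes succeed, Algorithm 1 returns a point with gap at most $E/2$. It makes $O(K_1+K_1^{8/9}K_2^{1/9})$ cuts and gradient steps.

*Proof.* Within a phase $\Phi\ge-\bar AE$, so there are finitely many cuts and clipped steps. A full step increases $\sqrt A$ by at least
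$$\frac a{2\sqrt{A+a}}=(800H\rho)^{-1/2}.$$
Any other gradient step ends the phase. Thus every phase terminates.

Let $\Delta_j$ and $r_j$ be the values of $f(y)-f_\star$ and $\|w-\tilde x\|$ at the start of phase $j=0,1,\dots$. Let $N_j$ count its cuts and clipped steps. Step 3 leaves $w-\tilde x$ unchanged, and $r_0\le\tau D$. At the end of the phase,
$$f(u)-f(\tilde x)\ge\Delta_{j+1}-(1-\tau)\Delta_j+G.$$
Lemmas 2.3 and 2.5 therefore give
$$\bar A\bigl(\Delta_{j+1}-(1-\tau)\Delta_j\bigr)+\tfrac12r_{j+1}^2+\tfrac14\rho_0^2N_j\le\tfrac12r_j^2.$$
Summing over the phases,
$$\bar A\tau\sum_{j<J}\Delta_j+\tfrac14\rho_0^2\sum_{j<J}N_j\le\bar AE+\tfrac12\tau^2D^2=\tfrac52\tau^2D^2.$$
The gaps are nonincreasing, so $\Delta_J\le5E/(4\tau J)\le E/2$. Also $\sum_jN_j\le10\tau^4K_2$.

By (4), the final radii of the phases sum to at most $J\rho_0+10\sigma\tau^4K_2\le14\rho_0/\tau$. Cauchy–Schwarz bounds the number of full steps by
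$$C\sqrt{JH\bar A\rho_0/\tau}=O(K_1/\sqrt\tau).$$
The total count is $O(J+\tau^4K_2+K_1/\sqrt\tau)$. Substituting $\tau$ proves the claim. ∎

### 3.2 Combining the epochs

The epoch costs grow geometrically, so the last epoch determines the total.

**Theorem 3.2 (Global upper bound).** Let Assumptions 2.1 and 2.2 hold with supplied $L_\star,H,D$. For all $\varepsilon>0$ and $\delta\in(0,1)$, repeated use of Algorithm 1 returns $x$ with $f(x)-f_\star\le\varepsilon$ with probability at least $1-\delta$. The number of oracle calls is
$$O\Bigl((1+\mathcal K(\varepsilon))\log\frac{d(2+\mathcal K(\varepsilon))}\delta\Bigr).$$

*Proof.* By (1), we may start with $y=x^0$ and $E=L_\star D^2+HD^3$. Run epochs, halving $E$, until $E\le\varepsilon$. Since $K_1^{8/9}K_2^{1/9}=(LHD^5/E^2)^{2/9}$, one epoch takes
$$O\bigl(\mathcal K(E)+(HD^3/E)^{1/3}\bigr)$$
steps. Each term is a negative power of $E$. The total is therefore at most $T=C(1+\mathcal K(\varepsilon))$ when the probes succeed. Stop after $T$ steps in any case, and give each probe failure probability $\delta/T$. ∎

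### 3.3 Entering the local regime

**Assumption 2.2′ (Nondegenerate minimizer).** Assumption 2.2 holds and $\nabla^2f(x^\star)\succeq\mu_\star I$, where $0<\mu_\star\le L_\star$.

Put
$$\kappa_\star=\frac{L_\star}{\mu_\star},\qquad\Sigma=\frac{HD}{\mu_\star},\qquad\mathcal K_{\rm entry}=\sqrt{\kappa_\star\Sigma}+\kappa_\star^{2/9}\Sigma^{2/3}+\Sigma^{20/27}.$$
Call $x$ an *entry point* if $\|x-x^\star\|\le\mu_\star/(8H)$. The ball of this radius about such a point contains $x^\star$, and on it $\frac12\mu_\star I\preceq\nabla^2f\preceq\frac32L_\star I$. The remaining problem is then smooth and strongly convex, with condition number at most $3\kappa_\star$.

**Corollary 3.3 (Entry cost).** Let Assumptions 2.1 and 2.2′ hold with supplied constants, and let $\Sigma\ge1$. An entry point can be found with probability at least $1-\delta$ in $O(\mathcal K_{\rm entry}\log(d\mathcal K_{\rm entry}/\delta))$ oracle calls.

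*Proof.* At distance $t_0=\mu_\star/(8H)$ from $x^\star$, inequality (1) gives $f-f_\star\ge\mu_\star t_0^2/3$. By convexity,
$$f(x)-f_\star\ge\frac{\mu_\star^2}{24H}\|x-x^\star\|\qquad\text{whenever }\|x-x^\star\|\ge t_0.$$
Accuracy $\varepsilon=\mu_\star^2D/(48H)$ thus reduces the distance bound to $\max\{t_0,D/2\}$. For this accuracy, $\alpha=48\kappa_\star\Sigma$ and $\beta=48\Sigma^2$, so the run takes $O(\mathcal K_{\rm entry})$ steps.

Restart from the output with $D$ halved, until $D\le t_0$. The step counts decrease geometrically. A union bound over all probes finishes the proof. ∎

## 4 Why all three terms are sharp

The next theorem allows arbitrary query points, arbitrary HVP directions, and unlimited memory and computation.

**Theorem 4.1 (Randomized lower bound).** There are universal constants $c,C>0$ with the following properties.

**(a)** Let $L_\star\ge0$ and $H,D,\varepsilon>0$. Suppose $\mathcal K(\varepsilon)\ge C$ and $d\ge\mathcal K(\varepsilon)^{32}$. For every randomized algorithm making at most $c\mathcal K(\varepsilon)$ oracle calls, there is an $f$ satisfying Assumptions 2.1 and 2.2 on which its output has $f(x)-f_\star>\varepsilon$ with probability at least $3/4$.

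**(b)** Let $0<\mu_\star\le L_\star$. Suppose $\Sigma\ge C$ and $d\ge\mathcal K_{\rm entry}^{32}$. For every randomized algorithm making at most $c\mathcal K_{\rm entry}$ oracle calls, there is an $f$ satisfying Assumptions 2.1 and 2.2′ on which its output fails to be an entry point with probability at least $3/4$.

The construction starts from the jointly convex function
$$(s,U)\mapsto\tfrac12s^T(M^{-1}+U)^{-1}s,$$
where $M$ is an $n\times n$ Wishart matrix. At $U=0$ this is a hard quadratic with curvature of order one. At $U=mI$, a Frobenius distance $m\sqrt n$ away, its curvature in $s$ is at most $1/m$.

We hide $\mathbb R^n$ in a much larger space. An algorithm can then make $U$ large only in directions it has already discovered, which does not help it discover new ones. The gap stays of order $m^2/n$ for $\Omega(n)$ calls.

When $m=n^{1/5}$, this gap is the cube of the remaining curvature. That curvature can then be removed at a constant cost in the third derivative. The ratio of the gap to the cubed distance is $n^{-27/10}$. Appendix A gives the proof.

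## 5 Conclusion

For convex functions with globally Lipschitz Hessians in polynomially large dimension, we have determined the randomized Hessian-free complexity up to one logarithm. The inverse-square term involves only the curvature at the minimizer. Variation of the Hessian contributes two further terms, with exponents $9/4$ and $27/10$. The same analysis gives the cost of entering the local regime, which is $\Sigma^{20/27}$ even for a perfectly conditioned minimizer.

We have not determined whether the logarithm is necessary. We have also not treated small dimensions, or Hessians that are Lipschitz only on the initial sublevel set.

## Appendix A. Proof of the randomized lower bound

We first define the random data and show that linear solves reveal little about them. We then build the objective and rescale it.

Notation in this appendix is local. We take $x^0=0$, let $n$ be sufficiently large, and set
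$$N=n^{16},\qquad1\le m\le n^{1/5},\qquad\Delta=m^2/n\le m^{-3}.$$
Let $e$ be the first coordinate vector of $\mathbb R^n$, and let $P=I-ee^T$. For positive definite $X$, write $\|z\|_X^2=z^TXz$.

### A.1 The random data

Let $M=Y^TY$, where $Y\in\mathbb R^{(n+4)\times n}$ has independent $\mathcal N(0,1/n)$ entries, and put $S=M^{-1}$. Independently, let $\Gamma\in\mathbb R^{n\times N}$ have first row zero and other entries independent $\mathcal N(0,1/N)$.

We use two standard facts.

- Let $X$ be the Gram matrix of a $(j+4)\times j$ matrix with independent $\mathcal N(0,1/n)$ entries. Its density is proportional to $\det(X)^{3/2}\exp(-n\operatorname{tr}X/2)$ on the positive definite cone, and each $(X^{-1})_{ii}$ has law $n/\chi_5^2$ [17, Section 3.2]. Consequently,
$$\mathbb E\operatorname{tr}X^{-1}=nj/3,\qquad\mathbb E(\operatorname{tr}X^{-1})^2\le n^2j^2/3. \tag{6}$$
- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2\exp(-t^2/2)$ [18].

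Put $\bar s=mSe/S_{11}$. This vector minimizes $\|Ys\|$ subject to $s_1=m$. If $Y=[y_1,Y_2]$, its remaining coordinates are $-mY_2^+y_1$, where $+$ denotes the pseudoinverse. By rotation invariance, $\|P\bar s\|^2/m^2$ has law $\chi^2_{n-1}/\chi^2_6$.

Hence, for a universal $C_0$, the following hold with probability at least $0.99$:
$$
\|M\|\le9,\quad\|S\|\le C_0n^2,\quad S_{11}\ge\frac n{C_0},\quad\frac1{C_0}\le\frac{\|P\bar s\|^2}{m^2n}\le C_0,\quad\tfrac14P\preceq\Gamma\Gamma^T\preceq4P. \tag{7}
$$
We then call the data *regular*.

From now on we condition on $\Omega_M=\{0\prec M\prec20I\}$ and $\Omega_\Gamma=\{\|\Gamma\|<5\}$. This preserves independence and changes probabilities by $o(1)$.

### A.2 Linear solves reveal little

A *resolvent call* takes $\theta\in\mathbb R$, $y\in\mathbb R^N$, and a symmetric matrix $W$ with $W\succeq-I/1000$ and $\|W\|_F\le n$. With $\widetilde W=\Gamma W\Gamma^T$, define
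$$
q=(S+\widetilde W)^{-1}(\theta e+\Gamma y),\qquad p=\Gamma^Tq,\qquad t=Sq=\theta e+\Gamma(y-Wp). \tag{8}
$$
The call returns $e^Tq$ and $p$. On $\Omega_M\times\Omega_\Gamma$,
$$
S+\widetilde W\succeq S/2,\qquad\|(I+M\widetilde W)^{-1}\|=\|I-(S+\widetilde W)^{-1}\widetilde W\|\le Cn. \tag{9}
$$
Let $Q_i$ be the span of $e$ and the vectors $q,t$ from the first $i$ calls.

An answer imposes linear constraints on a hidden matrix, but the constraints themselves depend on that matrix. The next lemma bounds the resulting bias.

Let $\pi$ be a density that is positive and continuous on a bounded open set $\Omega$, and let $\mathcal A$ be an affine subspace. A law has *distortion at most $K$ on $\mathcal A$* if it has Lebesgue density $w\pi$ on $\mathcal A\cap\Omega$, with $\sup w\le K\inf w$. Let $\pi_{\mathcal A}$ be the normalized restriction of $\pi$ to $\mathcal A$. For $\phi\ge0$, such a law satisfies
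$$
K^{-1}\pi_{\mathcal A}(\phi\mathbf 1_\Omega)\le\mathbb E\phi\le K\pi_{\mathcal A}(\phi)/\pi_{\mathcal A}(\Omega). \tag{10}
$$

**Lemma A.1 (Conditioning on a linear solve).** Let the law of $\omega$ have distortion at most $K$ on $\mathcal A$. Let $a(\omega)=T(\omega)^{-1}b(\omega)$, where $T,b$ are affine and $T$ is invertible on $\mathcal A\cap\Omega$. Suppose that, for all $\omega,\omega'\in\mathcal A\cap\Omega$, the matrix $T(\omega')^{-1}T(\omega)-I$ has rank at most $r$ and norm at most $\lambda$.

Then, almost surely, the conditional law given $a(\omega)=a$ has distortion at most $K(1+\lambda)^r$ on the affine space
$$\mathcal A_a=\{\omega\in\mathcal A:T(\omega)a=b(\omega)\}.$$

*Proof.* The fibers of $a(\cdot)$ are the sets $\mathcal A_a\cap\Omega$. Differentiation along $\mathcal A$ gives
$$Da(\omega)[h]=T(\omega)^{-1}\bigl(Db[h]-DT[h]\,a\bigr).$$
For two points of one fiber, it follows that
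$$Da(\omega')=T(\omega')^{-1}T(\omega)\,Da(\omega). \tag{11}$$

Let $j$ be the maximal rank of $Da$. The case $j=0$ is immediate. Since $a(\cdot)$ is rational, the rank equals $j$ off a null set. By (11), that null set is a union of fibers.

On its complement, let $\mathcal J$ be the product of the $j$ nonzero singular values of $Da$. The coarea formula [19, Section 3.2.22] states that
$$\int\phi=\int\Bigl(\int_{\mathcal A_a\cap\Omega}\phi/\mathcal J\Bigr)d\mathcal H^j(a).$$
The conditional density on a fiber is therefore proportional to $w\pi/\mathcal J$.

At most $r$ singular values of $T(\omega')^{-1}T(\omega)$ exceed one, and none exceeds $1+\lambda$. Hence (11) gives $\mathcal J(\omega')\le(1+\lambda)^r\mathcal J(\omega)$. ∎

An ordinary matrix–vector product has $T=I$ and adds no distortion. We apply the lemma once to each hidden matrix.

**Proposition A.2 (The solution remains hidden).** For every $\eta>0$ there is $c_\eta>0$ such that the following holds for large $n$. For any deterministic adaptive sequence of $k\le c_\eta n$ resolvent calls, with probability at least $0.9$ the data are regular and
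$$\|\Pi_{Q_k}\bar s\|\le\eta m\sqrt n.$$

*Proof.* We may assume $k\le n/4$.

**Step 1: each $W$ is negligible in undiscovered directions.** Consider an observer who knows $M$. At each call this observer sees $(q,p)$, and then $\Gamma^Tt$. The pair $(q,p)$ solves
$$
\begin{pmatrix}I&M\Gamma W\\-\Gamma^T&I\end{pmatrix}\binom qp=\binom{M(\theta e+\Gamma y)}0,
$$
which is affine in $\Gamma$. By (9) and block inversion, the inverse of this matrix has norm $O(n^2)$. Changing $\Gamma$ within $\Omega_\Gamma$ changes the matrix by rank at most $2n$ and norm $O(n)$. By Lemma A.1, the conditional law of $\Gamma$ always has distortion at most $(Cn^3)^{2nk}\le\exp(n^3)$ relative to the Gaussian density.

After $i$ calls, the affine constraints prescribe $\Gamma^T$ on $Q_i$. They also prescribe $\Gamma$ on the span $Z_i$ of the vectors $y-Wp$. Since $\Gamma Z_i\subseteq Q_i$ by (8),
$$\Gamma=\Pi_{Q_i}\Gamma+\Pi_{Q_i^\perp}\Gamma\Pi_{Z_i^\perp}.$$
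The first term is known. Under the restricted Gaussian law, the second is distributed as $\Pi_{Q_i^\perp}\Gamma'\Pi_{Z_i^\perp}$, where $\Gamma'$ is a fresh unconditioned copy of $\Gamma$. If $\|\Pi_{Q_i}\Gamma\|\le2$, this law gives $\Omega_\Gamma$ probability at least $1/2$.

The observer knows the next matrix $W$. The variable $\|\Gamma'\Pi_{Z_i^\perp}W\|_F$ has mean at most $n^{3/2}/\sqrt N$. It is $(n/\sqrt N)$-Lipschitz in the underlying standard Gaussians. It therefore exceeds $n^{-5}$ with probability at most $\exp(-cn^4)$.

Now use (10), a union bound, and $\Pr(\|\Gamma\|>2)=o(1)$. With probability $1-o(1)$, every call satisfies
$$\|\Pi_{Q_i^\perp}\Gamma W\|\le n^{-5}, \tag{12}$$
where $Q_i$ is the space before that call.

**Step 2: such calls act like products with $M$.** Consider a second observer, who knows $\Gamma$ and initially sees $Me$. At each call this observer sees $q$, computes $p$ and $t$ from (8), and then sees $Mq$. Stop just before the first call that violates (12); the observer can recognize it.

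The vector $q$ solves $(I+M\widetilde W)q=M(\theta e+\Gamma y)$, which is the constraint $Mt=q$. After $i$ calls, the affine constraints therefore prescribe exactly $M\Pi_{Q_i}$. If $M,M'\in\Omega_M$ both satisfy them, then (12) gives
$$\|(M-M')\widetilde W\|=\|(M-M')\Pi_{Q_i^\perp}\Gamma W\Gamma^T\|\le Cn^{-5}.$$
By (9), Lemma A.1 applies with $r=n$ and $\lambda=Cn^{-4}$. The final distortion relative to the Wishart density is $1+o(1)$.

**Step 3: compare traces.** Let $Q$ be the final space of the stopped process, so that $\dim Q\le2k+1$. Write
$$M=M_0+(0\oplus\widetilde M),$$
where $\widetilde M$ is the Schur complement on $Q^\perp$. The matrix $M_0$ is known, and $0\preceq M_0\preceq M$.

The determinant of $M$ is a known multiple of $\det\widetilde M$, and the two traces differ by a known constant. Under the restricted Wishart law, $\widetilde M$ thus has the density from Section A.1, with $j=n-\dim Q$. If $\|M_0\|\le9$, this law gives $\Omega_M$ probability $1-o(1)$.

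We have $\|M_0\|\le9$ with probability $1-o(1)$. Hence (6), (10), and Cauchy–Schwarz give
$$\mathbb E\operatorname{tr}\widetilde M^{-1}\ge n(n-2k-1)/3-o(n^2).$$
The matrix $\widetilde M^{-1}$ is the $Q^\perp$ block of $S$, and $\mathbb E\operatorname{tr}S\le n^2/3+o(n^2)$. Subtraction gives
$$\mathbb E\operatorname{tr}(\Pi_QS)\le nk+o(n^2).$$
For regular data,
$$\|\Pi_Q\bar s\|^2\le\frac{m^2\|\Pi_QS^{1/2}\|^2}{S_{11}}\le\frac{C_0m^2}n\operatorname{tr}(\Pi_QS).$$
By Step 1, $Q=Q_k$ with probability $1-o(1)$. Markov's inequality completes the proof when $c_\eta$ is small. ∎

### A.3 Two smoothing tools

Fix a smooth convex function $\psi$ with $\psi(t)=0$ for $t\le1/4$ and $\psi(t)=t-3/8$ for $t\ge1/2$. Define
$$g_1\vee g_2=g_1+\psi(g_2-g_1).$$
This expression is convex and nondecreasing in $(g_1,g_2)$, so it preserves convexity. It equals $g_1$ where $g_2\le g_1$. It is always at least $g_2-3/8$, with equality where $g_2\ge g_1+1/2$.

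The second tool concerns symmetric matrices with the Frobenius norm. Write $X_+$ for the positive part of $X$.

**Lemma A.3 (Spectral penalties).** For $p\ge4$, the function $T(X)=\operatorname{tr}X_+^p$ is $C^3$, the function $T^{1/p}$ is convex, and
$$\|D^jT\|\le Cp^jT^{1-j/p}\qquad(j=1,2,3).$$

*Proof.* The function $T^{1/p}$ is the Schatten-$p$ distance to the negative semidefinite cone, so it is convex.

For a polynomial $\phi$ and $X=\operatorname{diag}(\lambda_i)$, the divided-difference formula (see [20]) reads
$$D^j\operatorname{tr}\phi(X)[Z,\dots,Z]=(j-1)!\sum\phi'[\lambda_{i_1},\dots,\lambda_{i_j}]\,Z_{i_1i_2}\cdots Z_{i_ji_1}.$$
For $j=2,3$, this is bounded in absolute value by $\|Z\|_F^j$ times the maximum of $|\phi^{(j)}|$ on the convex hull of the spectrum. Polynomial approximation in $C^3$ extends the regularity and the bound to $\phi(t)=t_+^p$. Now use $\|X_+\|\le T^{1/p}$.

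For $j=1$, use $\|pX_+^{p-1}\|_F\le pT^{1-1/p}$. ∎

### A.4 Proof of Theorem 4.1

The variable is $x=(v,U,z)$, where $v\in\mathbb R^N$, the matrix $U$ is symmetric of order $N$, and $z$ collects any remaining coordinates. The norm on $U$ is the Frobenius norm. Every $d\ge n^{32}$ accommodates these variables.

In Steps 1–5 the data are regular. Put
$$
s=me+\Gamma v,\qquad\bar x=\bigl(\Gamma^+\bar s,\;m\Gamma^+(\Gamma^+)^T,\;0\bigr),\qquad\ell(x)=\frac{\bar s^T\Gamma v}{\|P\bar s\|^2}.
$$
At $\bar x$ we have $s=\bar s$, $\Gamma U\Gamma^T=mP$, and $\ell=1$. Fix a universal $C_1\ge1$ such that $R=C_1m\sqrt n\ge\|\bar x\|$. Then $\|\nabla\ell\|\le C/R$.

We will show that the algorithm stays in the open set
$$\mathcal V=\Bigl\{x:\ell(x)<\frac14+\frac{\|x\|}{16R}\Bigr\}.$$

**Step 1: construct a globally smooth base function.** Define
$$\nu(x)=\Bigl(1+\operatorname{tr}(-1000U)_+^4+(\|s\|_M-1)_+^4+(\|x\|/R-1)_+^4\Bigr)^{1/4}.$$
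It is an $\ell_4$ norm of nonnegative convex functions, so it is convex. Moreover,
$$U\succeq-\frac\nu{1000}I,\qquad\|s\|_M\le2\nu,\qquad\|x\|\le2R\nu. \tag{13}$$
In particular, $\ell<\nu/2$ on $\mathcal V$. Since $\|\bar s\|_M^2=m^2/S_{11}\le1$, we have $\nu(\bar x)=1$.

Lemma A.3 and direct differentiation of the two norm terms give $\|D^jT\|\le CT^{1-j/4}$ for $T=\nu^4-1$. Consequently,
$$\|D^j\nu\|\le C\min\{1,(\nu-1)^{1-j/4}\}\qquad(j=1,2,3). \tag{14}$$

Set
$$B=\nu S+\Gamma U\Gamma^T,\qquad q=B^{-1}s,\qquad g=\tfrac12s^TB^{-1}s,\qquad f_0=g+9\nu.$$
By (13), $B\succeq\nu S/2$. Thus $\frac\nu2\|q\|_S^2\le q^Ts\le2\nu\|q\|_S$, and so $\|q\|_S\le4$. It follows that
$$g+8\nu=\max_{\|h\|_S\le4}\Bigl\{h^Ts-\tfrac12h^T\Gamma U\Gamma^Th+\nu\bigl(8-\tfrac12\|h\|_S^2\bigr)\Bigr\}.$$
Each function in braces is convex in $x$. Hence $f_0$ is convex.

To bound derivatives, put $\hat s=M^{1/2}s$ and $\hat B=M^{1/2}BM^{1/2}$. Their derivatives of orders one to three are bounded by $C$. Also $\|\hat B^{-1}\|\le2$, and $\hat q=\hat B^{-1}\hat s$ has norm at most $4$. Repeated use of
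$$Dg=\hat q^TD\hat s-\tfrac12\hat q^T(D\hat B)\hat q,\qquad D\hat q=\hat B^{-1}\bigl(D\hat s-(D\hat B)\hat q\bigr)$$
gives $\|D^3f_0\|\le C$ everywhere. In a direction $\xi=(\dot v,\dot U,\dot z)$, we also have
$$
D^2g[\xi,\xi]=\zeta^TB^{-1}\zeta-\tfrac12\|q\|_S^2D^2\nu[\xi,\xi],\qquad\zeta=\Gamma(\dot v-\dot U\Gamma^Tq)-D\nu[\xi]\,Sq. \tag{15}
$$

Since $Be=\nu Se$ and $s-\bar s\perp e$,
$$g=\frac{m^2}{2\nu S_{11}}+\tfrac12(s-\bar s)^TB^{-1}(s-\bar s).$$
Here $\|B\|\le C\nu n^2$ and $\|s-\bar s\|\ge|\ell-1|\,\|P\bar s\|$. Therefore
$$f_0(x)-f_0(\bar x)\ge8(\nu-1)+c\Delta(\ell-1)^2/\nu. \tag{16}$$

**Step 2: force small curvature near the minimum.** With $p=\log n$, define
$$\Theta(x)=\psi\Bigl(\bigl[\operatorname{tr}(P-\Gamma U\Gamma^T/m)_+^p\bigr]^{1/p}\Bigr).$$
This convex function vanishes at $\bar x$. It satisfies $\Theta\le n^{1/p}(1+4\nu/1000)\le3\nu$. By Lemma A.3, its first three derivatives are $O(\log^3n)$.

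Let $\gamma=c_0\Delta$, where $c_0>0$ is a small universal constant, and put
$$f_1=f_0+\Delta\bigl[6\nu\vee(\Theta+6\ell)\bigr]+4\gamma\ell.$$
Then $f_1$ is convex and $\|D^3f_1\|\le C$. On $\mathcal V$, the bracket equals $6\nu$.

For small $c_0$, Young's inequality gives $4\gamma|\ell-1|\le\frac c2\Delta(\ell-1)^2/\nu+\gamma\nu$. By (16),
$$f_1(x)-f_1(\bar x)+\gamma\ge7(\nu-1)+\tfrac c2\Delta(\ell-1)^2/\nu+\Delta\,\psi(\Theta+6\ell-6\nu).$$
Thus $f_1$ is coercive. Fix a minimizer $x^\star$, and let $\mathcal Z=\{f_1\le\min f_1+\gamma\}$.

On $\mathcal Z$, the left side above is at most $2\gamma$. Recall that $\psi(t)\ge t-3/8$. We can therefore fix $c_0$ so that, on $\mathcal Z$,
$$\nu-1\le\gamma\le10^{-3},\qquad|\ell-1|\le10^{-2},\qquad\Theta\le\tfrac12. \tag{17}$$
In particular, $\mathcal Z\cap\mathcal V=\varnothing$ and $\|x^\star\|\le3R$.

The last inequality in (17) gives $\|(P-\Gamma U\Gamma^T/m)_+\|\le7/8$, and hence $B\succeq mP/8$. Consequently $h^TB^{-1}h\le8\|h\|^2/m$ for every $h\perp e$. This bound applies to the first term of $\zeta$ in (15).

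For the remaining terms, use $q^TSB^{-1}Sq\le32$. By (14) and (17), $\|D\nu\|^2+\|D^2\nu\|\le C\sqrt\Delta$ on $\mathcal Z$. We obtain
$$\|\nabla^2f_1\|\le C\bigl(1/m+\sqrt\Delta+\Delta\log^3n\bigr)\le C/m\qquad\text{on }\mathcal Z. \tag{18}$$

**Step 3: remove the remaining curvature.** In the *curved family*, let $f_2=f_1$. In the *flat family*, take $m=n^{1/5}$, so that $\gamma=c_0m^{-3}$, and let
$$f_2=\min f_1+\tfrac38\gamma+\gamma\,\psi\Bigl(\frac{f_1-\min f_1}\gamma\Bigr).$$
This convex function is constant near $x^\star$ and equals $f_1$ outside $\mathcal Z$.

From a point of $\mathcal Z$, take a step of length $1/m$ against the gradient. Taylor's formula and (18) give $0\le\gamma-\|\nabla f_1\|/m+Cm^{-3}$. Hence $\|\nabla f_1\|\le Cm^{-2}$ on $\mathcal Z$, and there
$$\|D^3f_2\|\le C\Bigl(1+\frac{\|\nabla f_1\|\,\|\nabla^2f_1\|}\gamma+\frac{\|\nabla f_1\|^3}{\gamma^2}\Bigr)\le C.$$
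In both families, $x^\star$ minimizes $f_2$, and $f_2-\min f_2\ge5\gamma/8$ on $\mathcal V$.

**Step 4: define the objective.** For part (a), let $\chi=0$. For part (b), let
$$\chi(x)=\frac{\sqrt{\|x-x^\star\|^2+r^2}}{8R},\qquad0<r\le R.$$
In both cases $0\le\chi\le\nu$. Define the convex function
$$f=f_2-4\gamma\ell+\gamma\bigl[3\nu\vee(\chi+4\ell)\bigr].$$
On $\mathcal V$, the bracket equals $3\nu$, so
$$f=g+(9+6\Delta+3\gamma)\nu\qquad\text{on }\mathcal V. \tag{19}$$

Everywhere $f\ge f_2+\gamma\chi-3\gamma/8$, and (17) gives equality on $\mathcal Z$. Hence $x^\star$ minimizes $f$, and
$$f(x)-f_\star\ge\tfrac58\gamma,\qquad\|x-x^\star\|\ge cR\qquad(x\in\mathcal V). \tag{20}$$
For the second inequality, note that points within $cR$ of $x^\star$ have $\ell\ge0.9$ and $\|x\|\le4R$.

When $\chi=0$, we have $\nabla^2f(x^\star)=\nabla^2f_2(x^\star)$ and $\|D^3f\|\le C$. The nonzero $\chi$ satisfies $\|D^j\chi\|\le CR^{-1}r^{1-j}$. It adds exactly $\gamma I/(8Rr)$ to $\nabla^2f(x^\star)$, and it adds $C\gamma/(Rr^2)$ to the third-derivative bound.

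**Step 5: a family with small third derivative.** In the *quadratic family*, take $m=1$ and
$$
\nu=\bigl(1+(\|x\|/R-1)_+^4\bigr)^{1/4},\qquad f_0=\tfrac12s^TMs+9\Delta\nu,\qquad f_2=f_1=f_0+4\gamma\ell.
$$
Now (16) holds with $8\Delta(\nu-1)$ in place of $8(\nu-1)$. The argument of Step 2 again gives $\nu\le1.001$ and $|\ell-1|\le0.01$ on $\mathcal Z$.

Define $f$ as in Step 4. On $\mathcal V$ it equals $\frac12s^TMs+(9\Delta+3\gamma)\nu$. The bounds (20) and the stated effect of $\chi$ are unchanged. Since $\|D^j\nu\|\le CR^{-j}$, the choice $\chi=0$ gives $\|\nabla^2f(x^\star)\|\le C$ and $\|D^3f\|\le C\Delta/R^3$.

**Step 6: confine the algorithm to $\mathcal V$.** Fix the algorithm's seed, and treat its output as one more query. Run it on the right side of (19). We claim that a query $(x,\xi)$ can be answered with four resolvent calls.

First use $W=0$ with right sides $s$ and $\Gamma\dot v$. The answers determine $s^TMs$, $\Gamma^TMs$, and $\Gamma^TM\Gamma\dot v$. They therefore determine $\nu$, $\nabla\nu$, and $\nabla^2\nu\,\xi$. These two calls already suffice for the quadratic family.

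Next use $W=U/\nu$, which is admissible by (13) because $2R\le n$. The right side $s/\nu$ gives $e^Tq$ and $\Gamma^Tq$ for $q=B^{-1}s$. By (8), $Sq$ has the form $\theta e+\Gamma y$ with known $\theta,y$. The same then holds for $\zeta$ in (15). A call with right side $\zeta/\nu$ gives $e^T\dot q$ and $\Gamma^T\dot q$, where $\dot q=Dq[\xi]=B^{-1}\zeta$.

These answers determine $g$, $q^TSq$, and $\dot q^TSq$. Hence they determine
$$\nabla g=\bigl(\Gamma^Tq,\;-\tfrac12\Gamma^Tqq^T\Gamma,\;0\bigr)-\tfrac12(q^TSq)\nabla\nu$$
and its derivative along $\xi$. This proves the claim.

The first of these calls has $t=s$. Thus $s$ and $\Gamma v$ belong to the final space $Q$ for every query. If there are at most $cn$ queries, Proposition A.2 shows that, with probability at least $0.9$, the data are regular and every query satisfies
$$|\ell(x)|\le\frac{2\|\Pi_Q\bar s\|\,\|x\|}{\|P\bar s\|^2}\le2C_0C_1\eta\,\frac{\|x\|}R.$$
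For a small universal $\eta$, all queries then lie in $\mathcal V$. Since $\mathcal V$ is open, the run on $f$ is identical, and its output satisfies (20).

Now average over the seed. For some fixed regular data, the output satisfies (20) with probability at least $3/4$.

**Step 7: match the parameters.** Replace $f(x)$ by $(2\varepsilon/\gamma)f(3Rx/D)$. The minimizer now has norm at most $D$. By (20), a confined output has gap greater than $\varepsilon$ and distance at least $cD$ from it.

We have $R^2/\gamma\le Cn^2$ and $R^3/\gamma\le Cmn^{5/2}$. For $\chi=0$ and a universal $C_2$, Assumptions 2.1 and 2.2 therefore hold under the following conditions on the parameters in (2).

| Family | Sufficient conditions |
|---|---|
| quadratic | $\alpha\ge C_2n^2$ and $\beta\ge C_2$ |
| curved | $\alpha\ge C_2n^2/m$ and $\beta\ge C_2mn^{5/2}$ |
| flat | $\beta\ge C_2n^{27/10}$ |

In part (a), the condition $\beta\ge C_2$ can be dropped from the first row by rescaling $\frac12s^TMs$ itself. Its third derivative vanishes and $\bar x$ is a minimizer. Since $s\in Q$, the gap at the output is at least $\|\Pi_{Q^\perp}\bar s\|^2/(2\|S\|)\ge c\Delta$.

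Let $n=\lfloor c\mathcal K(\varepsilon)\rfloor$ with $c$ small. Then at least one of
$$\alpha\ge C_2n^2,\qquad\beta\ge C_2n^{27/10},\qquad\alpha\beta\ge C_2^2n^{9/2}$$
holds. The first two cases are covered above. If both fail, set $m=C_2n^2/\alpha>1$. The third inequality gives $\beta\ge C_2mn^{5/2}$, and the failure of the second gives $m<n^{1/5}$. The curved family applies. This proves (a).

For (b), the rescaled term $\gamma\chi$ is
$$\frac{3\varepsilon}{4D}\sqrt{\|x-x^\star\|^2+r'^2},$$
where $r'\in(0,D/3]$ is free. Choose
$$r'=C_3\mu_\star/H,\qquad\varepsilon=\tfrac43\mu_\star Dr',$$
which is allowed for large $\Sigma$. This term adds exactly $\mu_\star I$ to the Hessian at $x^\star$. It adds at most $C\mu_\star/r'\le H$ to the third-derivative bound, if the universal constant $C_3$ is large.

Select the family as above, with $L_\star-\mu_\star$ and $H/2$ in place of $L_\star$ and $H$. Then Assumptions 2.1 and 2.2′ hold. The parameters satisfy $\alpha\asymp(\kappa_\star-1)\Sigma$ and $\beta\asymp\Sigma^2$, so $\beta\ge C_2$ for large $\Sigma$. Since $\Sigma^{20/27}\ge\Sigma^{2/3}\ge\Sigma^{1/2}$, the resulting $n$ has order $\mathcal K_{\rm entry}$. Decreasing $c$ ensures $n\le\mathcal K_{\rm entry}$.

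Finally, $cD>\mu_\star/(8H)$ for large $\Sigma$, so a confined output is not an entry point. This proves (b). ∎
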